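\documentclass{IEEEtran}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ob}{\mathbf{o}}

\begin{document}

\title{Backward Stable Parallel-in-Time Kalman Filtering and Differentiation via Gramian Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel-in-time Kalman filters process $T$ observations in depth $O(\log T)$, and their square-root forms are meant to make inference and learning reliable in floating point.
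With singular noise they need not do so: we give a well-conditioned two-dimensional model on which they fail with $T-2$ bits of precision.
The underlying parallel prefix product of matrices is itself known to be unstable.
We prove that logarithmic depth, linear work and backward stability are nevertheless compatible.
After a random column scaling of relative size $\eps$, the ordinary prefix scan of arbitrary $N\times N$ matrices is componentwise backward stable with $O(\log(NT/\eps))$ bits, with high probability.
The minors of the filter's Gramians obey a linear recursion at every rank, to which the same argument applies.
This yields all filtering and smoothing distributions, the likelihood and its gradient for one nearby model with exactly the given noise covariances.
No bound on conditioning is assumed.
The cost per step is exponential in the dimension.
If small additive perturbations of the model are allowed, we obtain a normwise guarantee at the usual cubic cost.
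\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let states $\x_t\in\R^{d_x}$ and observations $\y_t\in\R^{d_y}$ follow the linear Gaussian state-space model
\begin{subequations}
\label{eq:ssm}
\begin{align}
  \x_t &= A_t\,\x_{t-1}+G_t\mathbf{w}_t, \qquad \x_0=m_0+S_0\mathbf{w}_0,\\
  \y_t &= B_t\,\x_t+H_t\mathbf{v}_t, \qquad t=1,\dots,T,
\end{align}
\end{subequations}
where the $\mathbf{w}_t$ and $\mathbf{v}_t$ are independent standard normal vectors, and put $d=d_x+d_y$.
The square factors of $U_t=G_tG_t^\top$, $V_t=H_tH_t^\top$ and $P_0=S_0S_0^\top$ may have any rank.
Inference requires the filtering and smoothing distributions, and learning requires the log-likelihood $\mathcal L$ and its gradient.
Corenflos~\cite{corenflos} differentiates square-root filters at deficient rank by observing that their outputs depend on each array $M$ only through its Gramian $MM^\top$.
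Among his motivations are parallel-in-time filters~\cite{sarkka,yaghoobi}, which use a prefix scan to reach depth $O(\log T)$ with $O(T)$ work.

These constructions are justified in exact arithmetic, although the reason for using square roots is rounding error.
We ask whether a parallel filter can be \emph{backward stable} in the mixed sense~\cite[Section~1.5]{higham}: all of its outputs, the gradient included, should be close to the exact outputs of a single model close to~\eqref{eq:ssm}.

There are two obstacles.
First, the existing filters summarize a block of time steps conditionally on the state at its start.
With singular noise this summary can be exponentially ill-conditioned even when the filtering problem is benign.
Second, the scan is unstable already for plain matrix products.
Demmel~\cite{demmel} discussed it as a case in which parallelism appears to cost stability.
Mathias~\cite{mathias} showed that, on Sturm sequences, its error can grow like the cube of the condition number, and Higham~\cite{higham95} obtained related bounds for triangular systems.
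Such bounds call for $\Omega(T)$ bits when the condition number is exponential in $T$.

Earlier work on stable filtering does not cover this setting.
The error analysis of~\cite{verhaegen} and the treatment of singular noise in~\cite{kramer} concern sequential algorithms.
Orthogonal cyclic reduction~\cite{wright,gargir} solves the smoothing problem in logarithmic depth, but its backward error lies in the assembled linear system and need not correspond to a state-space model.
The smoother of~\cite{gargir} also inverts the noise factors.

Our approach is to multiply each column of each transition matrix by an independent random number near one.
Every combination of rounding errors in a scan then multiplies a piece of a multi-affine polynomial in these numbers, and such a piece is rarely much larger than the polynomial itself.
We prove that:
(i) the ordinary scan of arbitrary matrices becomes componentwise backward stable with logarithmically many bits, which also stabilizes parallel Sturm sequences (Section~\ref{sec:scan});
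(ii) filtering, smoothing and differentiation are jointly backward stable in depth $O(\log T)$ for every model that has a likelihood, with only the columns of the $A_t$ rescaled (Section~\ref{sec:minors});
(iii) the filter of~\cite{yaghoobi} becomes normwise backward stable, at cubic cost per step, after a small additive perturbation (Section~\ref{sec:cubic});
and (iv) the unmodified algorithms are not backward stable with $T-2$ bits (Section~\ref{sec:examples}).
To our knowledge, these are the first stability guarantees for either scan that assume nothing about conditioning.

Several tools are borrowed.
Regularization by random perturbation comes from smoothed analysis~\cite{sankar,banks}, whose componentwise form appears in~\cite{cheung}.
Fractional moments are used as in~\cite{aizenman}.
Linearizing a Riccati equation through minors is the compound matrix method~\cite{ng}.

\section{Parallel Square-Root Kalman Filtering}
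\label{sec:background}

We use binary floating-point arithmetic with $q$ significant bits, rounding to nearest, and unit roundoff $u=2^{-q}$.
The inputs are floating-point numbers, and there is no overflow or underflow.
Throughout, $\eps\in(0,\frac12]$ is the target accuracy and $\rho\in(0,\frac12]$ is the failure probability.
Random perturbations have continuous laws, but the algorithms use only their rounded values.

\begin{definition}[Scan]
\label{def:scan}
Given $e_0,\dots,e_T$ and an associative operation, first compute the product of the $e_s$ over each dyadic block $(j2^k,(j+1)2^k]\subseteq(0,T]$ from its two halves.
Then, for decreasing $k$ and each odd multiple $t\le T$ of $2^k$, compute the prefix ending at $t$ from the prefix ending at $t-2^k$ and the block $(t-2^k,t]$.
\end{definition}

This takes fewer than $2T$ combinations in $O(\log T)$ rounds.
Suffixes are computed symmetrically.

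\noindent\textbf{Elements.}
In~\cite{sarkka}, the block $(r,t]$ is represented by $e=(F,b,C,\eta,J)$, where
\begin{align*}
  p(\x_t\mid \x_r,\y_{r+1:t})&=\mathcal N(F\x_r+b,\,C),\\
  p(\y_{r+1:t}\mid \x_r)&\propto\exp\bigl(-\tfrac12\x_r^\top J\x_r+\eta^\top\x_r\bigr).
\end{align*}
The prior is $e_0=(0,m_0,P_0,0,0)$, and the components $(b,C)$ of a prefix are the filtered moments.

\noindent\textbf{Combination.}
With $X=(I+C_1J_2)^{-1}$, the product $e_1\star e_2$ of an earlier and a later element is
\begin{equation}
\label{eq:combine}
\begin{aligned}
  F&=F_2XF_1, \qquad b=F_2X(b_1+C_1\eta_2)+b_2,\\
  C&=F_2XC_1F_2^\top+C_2,\\
  \eta&=F_1^\top X^\top(\eta_2-J_2b_1)+\eta_1,\\
  J&=F_1^\top X^\top J_2F_1+J_1 .
\end{aligned}
\end{equation}
This is composition of Gaussian kernels up to a constant factor, so it is associative on the convex set $\mathcal E$ of tuples with $C,J\succeq0$.

\noindent\textbf{Square-root form.}
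Let $\mathcal T(M)$ denote a lower-triangular $L$ with $LL^\top=MM^\top$, computed by Householder QR.
The filter of~\cite{yaghoobi} stores factors $C_i=S_iS_i^\top$ and $J_i=Z_iZ_i^\top$, and forms
\begin{equation}
\label{eq:xi}
  \begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}
  =\mathcal T\begin{bmatrix}S_1^\top Z_2&I\\Z_2&0\end{bmatrix}.
\end{equation}
Then $X=I-S_1L_{11}^{-\top}L_{21}^\top$, and the new factors are $\mathcal T[F_2S_1L_{11}^{-\top},\,S_2]$ and $\mathcal T[F_1^\top L_{22},\,Z_1]$.

\section{Stability via Random Rescaling}
\label{sec:scan}

\subsection{The Path-Expansion Argument}

Consider a scalar $f=W_m\cdots W_1W_0$, where $W_m$ is a row, $W_0$ is a column, and all inner dimensions equal $N$.
Call the position between $W_s$ and $W_{s-1}$ \emph{junction} $s$.
A \emph{path} $p\in[N]^m$ chooses a summation index at each junction.
Thus $f=\sum_p c(p)$, where $c(p)$ is the product of the entries along $p$.
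If $a$ prescribes the indices at some of the junctions, let $f_a$ be the sum of $c(p)$ over the paths that agree with $a$.

A bracketing of the product is a binary tree with $2m+1$ nodes.
Attach to each leaf the junctions on its two sides.
Attach to each internal node the junctions on its two sides and the one over which it sums.
For a set $\mathcal V$ of nodes, let $\partial\mathcal V$ be the set of attached junctions, so that $|\partial\mathcal V|\le3|\mathcal V|$.

\begin{lemma}[Path expansion]
\label{lem:path}
Let $\gamma=4Nu\le1$.
Suppose that the entries of the $W_s$ are stored with relative errors at most $\gamma$, and that the product is evaluated in floating point with any bracketing.
The result satisfies
\begin{equation}
\label{eq:path}
  |\hat f-f|\le\sum_{\mathcal V\ne\emptyset}\gamma^{|\mathcal V|}\sum_{a\in[N]^{\partial\mathcal V}}|f_a| .
\end{equation}
\end{lemma}

\begin{proof}
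A computed product of two stored matrices has entries $\sum_jX_{ij}Y_{jk}(1+\delta_{ijk})$ with $|\delta_{ijk}|\le\gamma$~\cite[Section~3.1]{higham}.
Induction on the tree gives
\[
  \hat f=\sum_p c(p)\prod_v\bigl(1+\delta_v(p)\bigr),\qquad|\delta_v(p)|\le\gamma,
\]
where $\delta_v(p)$ depends on $p$ only through its indices at the junctions attached to $v$.
Expand the product over $v$ as a sum over sets $\mathcal V$.
The empty set contributes $f$.
For any other set, group the paths by their restriction $a$ to $\partial\mathcal V$.
The factor $\prod_{v\in\mathcal V}\delta_v(p)$ is constant on each group, and the weights in the group sum to $f_a$.
\end{proof}

The bound holds to all orders in $u$, and its right-hand side involves only exact quantities.
The rounding errors may therefore depend arbitrarily on the random variables introduced next.

\subsection{Fractional Moments}

Let $\Phi$ be a polynomial map into a Euclidean space that is multi-affine, that is, of degree at most one in each variable.
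For a variable $\xi$, write $\Phi=\Phi^0+\xi\Phi^1$ with $\Phi^0,\Phi^1$ free of $\xi$.
A \emph{cut} at $\xi$ replaces $\Phi$ by one of the two terms $\Phi^0$ and $\xi\Phi^1$.

\begin{lemma}[Size of a cut]
\label{lem:moment}
Let the variables be independent and uniform on $[1-\eps,1+\eps]$.
If $\Phi\not\equiv0$ and $\Phi_k$ is obtained from $\Phi$ by fixed cuts at $k$ distinct variables, then
\[
  \E\bigl[(\|\Phi_k\|/\|\Phi\|)^{1/2}\bigr]\le(4/\sqrt\eps)^k .
\]
\end{lemma}

\begin{proof}
Take $k=1$ and condition on all variables except $\xi$.
If $\Phi^1=0$, the ratio is at most one.
Otherwise, projection on $\Phi^1$ gives $\|\Phi\|\ge\|\Phi^1\|\,|\xi-\xi_*|$ for some real $\xi_*$.
For either cut the ratio is then at most $1+\frac32|\xi-\xi_*|^{-1}$.
Since $\E|\xi-\xi_*|^{-1/2}\le2/\sqrt\eps$, the conditional expectation of its square root is at most $1+\sqrt{6/\eps}\le4/\sqrt\eps$.

In general, let $\Phi_j$ be the result of the first $j$ cuts, made at $\xi_1,\dots,\xi_j$.
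We may assume that $\Phi_k\not\equiv0$, so that every $\Phi_j$ is almost surely nonzero.
Put $r_j=\|\Phi_j\|/\|\Phi_{j-1}\|$.
Both $\Phi_j$ and $\Phi_{j-1}$ depend on $\xi_1,\dots,\xi_{j-1}$ only through a common monomial factor, so $r_j$ is free of these variables.
Integrate $\prod_jr_j^{1/2}$ over $\xi_1$, then over $\xi_2$, and so on.
At each stage only one remaining factor depends on the variable being integrated, and the case $k=1$ bounds its integral.
\end{proof}

\subsection{A Backward Stable Scan}

\begin{theorem}[Parallel prefix]
\label{thm:scan}
Let $W_1,\dots,W_T\in\R^{N\times N}$ and $z_0\in\R^N$ be arbitrary.
Let $D_t=\diag(\xi_{t,1},\dots,\xi_{t,N})$, with all $\xi_{t,i}$ independent and uniform on $[1-\eps,1+\eps]$, and define $z_t=W_tD_tz_{t-1}$.
Compute these vectors by the scan, using ordinary matrix products and
\begin{equation}
\label{eq:bits}
  q\ge\log_2\frac{2^{20}N^9T^4}{\rho^2\eps^4}
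\end{equation}
bits.
With probability at least $1-\rho$,
\begin{equation}
\label{eq:forward}
  |\hat z_{t,i}-z_{t,i}|\le\eps|z_{t,i}|\quad\text{for all $t$ and $i$}.
\end{equation}
On this event $\hat z_t=\tilde W_t\hat z_{t-1}$ holds exactly for all $t$, where $\hat z_0=z_0$ and $|\tilde W_t-W_t|\le7\eps|W_t|$ entrywise.
\end{theorem}

\begin{proof}
Fix $f=z_{t,i}$.
The scan evaluates it by a bracketing with at most $3T$ nodes, so Lemma~\ref{lem:path} applies.
The weight of a path $p$ is a constant times $\prod_s\xi_{s,p_s}$.
Hence $f$ is multi-affine, and $f_a$ is obtained by one cut for each prescribed junction $s$, the one that keeps the terms containing $\xi_{s,a_s}$.

If $f\equiv0$, then every $f_a$ vanishes and $\hat f=0$.
Otherwise \eqref{eq:path}, subadditivity of the square root and Lemma~\ref{lem:moment} give
\[
  \E\Bigl|\frac{\hat f-f}{f}\Bigr|^{1/2}
  \le\sum_{\mathcal V\ne\emptyset}\Bigl[\sqrt\gamma\Bigl(\frac{4N}{\sqrt\eps}\Bigr)^3\Bigr]^{|\mathcal V|}
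  \le e^{\mu}-1,
\]
where $\mu=192\,TN^3\sqrt{\gamma/\eps^3}$.
By~\eqref{eq:bits}, $\mu\le\frac38\rho\sqrt\eps/(NT)$, and in particular $e^\mu-1\le2\mu$.
Markov's inequality shows that $|\hat f-f|>\eps|f|$ has probability at most $\rho/(NT)$.
A union bound proves~\eqref{eq:forward}.

Finally, write $\hat z_t=\Delta_tz_t$, with $\Delta_t$ diagonal, $\|\Delta_t-I\|\le\eps$ and $\Delta_0=I$.
Take $\tilde W_t=\Delta_tW_tD_t\Delta_{t-1}^{-1}$.
Each entry of $W_t$ is multiplied by a number between $(1-\eps)^2/(1+\eps)\ge1-3\eps$ and $(1+\eps)^2/(1-\eps)\le1+7\eps$.
\end{proof}

If $\eps$ is the machine precision and $N$, $T$, $1/\rho$ are at most $\eps^{-O(1)}$, then \eqref{eq:bits} asks for a constant number of machine words.
The scan thus attains the componentwise backward error of the sequential recursion with $O(TN^3)$ machine operations.

\begin{corollary}[Sturm sequences]
\label{cor:sturm}
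Let $Y$ be symmetric tridiagonal of order $T$, and let $\lambda$ be a shift.
With $O(T)$ operations, depth $O(\log T)$ and $O(\log(T/(\eps\rho)))$ bits, one obtains with probability at least $1-\rho$ the exact signs of all leading principal minors of one symmetric matrix within entrywise relative distance $\eps$ of $Y-\lambda I$.
\end{corollary}

\begin{proof}
Take $z_0=(1,0)^\top$, $Y_{1,0}=0$ and
\[
  W_t=\begin{bmatrix}Y_{tt}-\lambda&-Y_{t,t-1}^2\\1&0\end{bmatrix}.
\]
The errors in forming $W_tD_t$ are within the allowance of Lemma~\ref{lem:path}.
Since $z_{t,2}=\xi_{t,1}z_{t-1,1}$, the numbers $z_{t,1}$ are the leading minors of the tridiagonal matrix with diagonal entries $\xi_{t,1}(Y_{tt}-\lambda)$ and off-diagonal entries $(\xi_{t,2}\xi_{t-1,1})^{1/2}Y_{t,t-1}$.
The bound~\eqref{eq:forward} preserves their signs.
\end{proof}

\section{Filtering and Differentiation via Gramian Minors}
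\label{sec:minors}

In this section we assume only that $\Cov(\y_{1:T})$ is nonsingular, so that the likelihood exists.
Let $D_t$ be as in Theorem~\ref{thm:scan}, of size $d_x$.
The \emph{rescaled model} is~\eqref{eq:ssm} with $A_t$ replaced by $A_tD_t$.
It has the same data, prior, observation matrices and noise covariances, and each $A_t$ keeps its rank and its zero pattern.
Its likelihood exists almost surely, because $\det\Cov(\y_{1:T})$ is a polynomial in the $\xi_{t,i}$ that is nonzero when they all equal one.

\subsection{A Linear Recursion at Every Rank}

We first absorb the means into a Gramian.
Introduce an independent scalar $\zeta\sim\mathcal N(0,1)$, start the state from $\x_0=m_0\zeta+S_0\mathbf w_0$, and regard the observed $\y_t$ as constants.
Put
\[
  \bar\x_t=(\zeta,\x_t),\qquad \ob_t=B_t\x_t+H_t\mathbf v_t-\y_t\zeta,
\]
with the coordinates of $\bar\x_t$ numbered $0,\dots,d_x$.
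Writing $\mathbf n_t=(\mathbf w_t,\mathbf v_t)$, we have $(\ob_t,\bar\x_t)=M_t(\bar\x_{t-1},\mathbf n_t)$, where
\begin{equation}
\label{eq:M}
  M_t=\begin{bmatrix}-\y_t&B_tA_t&B_tG_t&H_t\\1&0&0&0\\0&A_t&G_t&0\end{bmatrix}.
\end{equation}
At time zero, $\bar\x_0=M_0\mathbf n_0$ with $\mathbf n_0=(\zeta,\mathbf w_0)$ and $M_0=\bigl[\begin{smallmatrix}1&0\\m_0&S_0\end{smallmatrix}\bigr]$.

\begin{definition}[Gramian minors]
For $\alpha,\beta\subseteq\{0,\dots,d_x\}$ of equal size, let
\[
  g_t[\alpha,\beta]=\det\Cov\bigl((\ob_{1:t},\bar\x_{t,\alpha}),(\ob_{1:t},\bar\x_{t,\beta})\bigr),
\]
and let $g_t[\alpha,\beta]=0$ for unequal sizes.
Define $\bar g_t$ in the same way with $\ob_{1:T}$ in place of $\ob_{1:t}$.
\end{definition}

These numbers contain the filter's outputs.
In the model~\eqref{eq:ssm}, let $\Sigma=\Cov(\y_{1:t})$, let $r$ be the observed $\y_{1:t}$ minus its mean, let $\chi^2=r^\top\Sigma^{-1}r$, and let $\mathcal N(m,P)$ be the filtering law at time $t$.
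Given $\zeta$, the vector $\ob_{1:t}$ has law $\mathcal N(-r\zeta,\Sigma)$, so its covariance is $\Sigma+rr^\top$.
Given $\ob_{1:t}=0$, the variance of $\zeta$ is $1/(1+\chi^2)$, and $\x_t\mid\zeta\sim\mathcal N(m\zeta,P)$.
Schur complements now give, for $i\ge1$ and $\alpha,\beta$ not containing $0$,
\begin{equation}
\label{eq:read}
\begin{aligned}
  g_t[\{0\},\{0\}]&=\det\Sigma,\\
  g_t[\emptyset,\emptyset]&=(1+\chi^2)\det\Sigma,\\
  g_t[\{i\},\{0\}]&=m_i\det\Sigma,\\
  g_t[\{i\},\{i\}]&=\bigl(m_i^2+(1+\chi^2)P_{ii}\bigr)\det\Sigma,\\
  g_t[\{0\}\cup\alpha,\{0\}\cup\beta]&=\det P_{\alpha\beta}\,\det\Sigma .
\end{aligned}
\end{equation}
The same identities hold for $\bar g_t$, with the smoothing law and with $\Sigma$ and $\chi^2$ formed from $\y_{1:T}$.

For a set $\sigma$ of coordinates of $\mathbf n_t$, let $\Gamma_{t,\sigma}[\alpha,\alpha']$ be the minor of $M_t$ with rows $(\ob_t,\bar\x_{t,\alpha})$ and columns $(\bar\x_{t-1,\alpha'},\mathbf n_{t,\sigma})$.
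It is taken to be zero unless
\begin{equation}
\label{eq:count}
  d_y+|\alpha|=|\alpha'|+|\sigma| .
\end{equation}
Similarly, $\Gamma_{0,\sigma}$ is the column of minors of $M_0$ with rows $\alpha$ and columns $\sigma$, which vanish unless $|\alpha|=|\sigma|$.

\begin{proposition}[Linearity]
\label{prop:linear}
With $g_{-1}=1$,
\begin{equation}
\label{eq:fwd}
  g_t=\sum_\sigma\Gamma_{t,\sigma}\,g_{t-1}\,\Gamma_{t,\sigma}^\top .
\end{equation}
\end{proposition}

\begin{proof}
View the centred Gaussian variables as vectors in the Euclidean space whose orthonormal basis consists of the noise coordinates.
In its exterior algebra, the inner product of two wedge products of equal degree is the determinant of their cross-covariance, and distinct degrees are orthogonal.
Let a random vector stand for the wedge product of its coordinates, and put $\omega_t(\alpha)=\ob_{1:t}\wedge\bar\x_{t,\alpha}$.
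Then $g_t[\alpha,\beta]=\langle\omega_t(\alpha),\omega_t(\beta)\rangle$.
Expanding $\ob_t\wedge\bar\x_{t,\alpha}$ by~\eqref{eq:M} gives
\begin{equation}
\label{eq:wedge}
  \omega_t(\alpha)=\sum_{\sigma,\alpha'}\Gamma_{t,\sigma}[\alpha,\alpha']\;\omega_{t-1}(\alpha')\wedge\mathbf n_{t,\sigma}.
\end{equation}
The coordinates of $\mathbf n_t$ are orthonormal and orthogonal to all earlier variables.
Terms with different $\sigma$ are therefore orthogonal, and taking inner products proves~\eqref{eq:fwd}.
\end{proof}

The recursion contains no inverse, pivot or rank decision.
Rescaling acts on it simply: replacing $A_t$ by $A_tD_t$ multiplies column $\alpha'$ of every $\Gamma_{t,\sigma}$ by
\begin{equation}
\label{eq:monomial}
  \prod_{i\in\alpha'\setminus\{0\}}\xi_{t,i}.
\end{equation}

\subsection{Smoothing and Reverse-Mode Differentiation}

Transposing~\eqref{eq:fwd} gives the backward recursion
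\begin{equation}
\label{eq:bwd}
  h_{t-1}=\sum_\sigma\Gamma_{t,\sigma}^\top\,h_t\,\Gamma_{t,\sigma},
\end{equation}
which we start from $h_T[\emptyset,\emptyset]=1$, all other entries being zero.
Let $E_\alpha$ be the matrix with entries in $\{0,\pm1\}$ that expresses the formal identity $\bar\x_\alpha\wedge\bar\x_{\alpha'}=\sum_{\alpha''}E_\alpha[\alpha',\alpha'']\,\bar\x_{\alpha''}$.
The family $\ob_{1:t}\wedge\bar\x_{t,\alpha}\wedge\ob_{t+1:s}\wedge\bar\x_{s,\alpha'}$ equals $E_\alpha\omega_t$ at $s=t$ and obeys~\eqref{eq:wedge} for $s>t$.
Hence, for $|\alpha|=|\beta|$,
\begin{equation}
\label{eq:smooth}
  \bar g_t[\alpha,\beta]=\Bigl\langle h_t,\sum_\sigma(E_\alpha\Gamma_{t,\sigma})\,g_{t-1}(E_\beta\Gamma_{t,\sigma})^\top\Bigr\rangle_F .
\end{equation}
The two signs that arise from moving $\bar\x_{t,\alpha}$ and $\bar\x_{t,\beta}$ past $\ob_{t+1:T}$ are equal and cancel.

For the whole record, put $\varphi=\ln\det\Sigma$ and $\psi=\ln(1+\chi^2)$, so that
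\[
  \mathcal L=-\tfrac12\bigl(Td_y\ln(2\pi)+\varphi+\chi^2\bigr).
\]
By~\eqref{eq:read}, $\bar g_t[\alpha,\alpha]$ equals $e^\varphi$ for $\alpha=\{0\}$ and $e^{\varphi+\psi}$ for $\alpha=\emptyset$.
Let $\theta$ be an entry of $A_t$, $B_t$, $G_t$ or $H_t$, or of $m_0$ or $S_0$ if $t=0$.
A prime denotes the derivative in $\theta$, with the $D_s$ held fixed.
Neither $h_t$ nor $g_{t-1}$ depends on $\theta$, and both are symmetric, so
\begin{equation}
\label{eq:grad}
  \bar g_t[\alpha,\alpha]'=2\Bigl\langle h_t,\sum_\sigma(E_\alpha\Gamma_{t,\sigma}')\,g_{t-1}(E_\alpha\Gamma_{t,\sigma})^\top\Bigr\rangle_F .
\end{equation}
This determines $\varphi'$ and $\psi'$, and then
\begin{equation}
\label{eq:score}
  \mathcal L'=-\tfrac12\bigl(\varphi'+(1+\chi^2)\psi'\bigr).
\end{equation}
For a parameter shared between time steps, these derivatives are summed.

\subsection{The Algorithm and Its Stability}

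The algorithm works on the rescaled model.
It first forms, for each $t$, the matrices of the linear maps applied to $g_{t-1}$ in \eqref{eq:fwd}, \eqref{eq:smooth} and \eqref{eq:grad}.
These have $N=4^{d_x+1}$ rows, and their entries are evaluated as in the first paragraph of the proof below.
It then computes \eqref{eq:fwd} and \eqref{eq:bwd} by two ordinary scans.
Finally, it evaluates \eqref{eq:smooth}, \eqref{eq:grad}, \eqref{eq:read} and \eqref{eq:score} independently for each $t$.

\begin{theorem}[Joint backward stability]
\label{thm:kalman}
There is a universal constant $c$ such that, if
\[
  q\ge c\,\bigl(d\log(d/\eps)+\log(T/\rho)\bigr),
\]
the following bounds hold simultaneously with probability at least $1-\rho$.
All exact quantities in them belong to the same rescaled model.
\begin{enumerate}
\item For every filtering and smoothing law $\mathcal N(m,P)$, each minor $\det P_{\alpha\beta}$, and in particular each entry of $P$, is computed with error at most $\eps(\det P_{\alpha\alpha}\det P_{\beta\beta})^{1/2}$.
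Each $m_i$ is computed with error at most $\eps(m_i^2+(1+\chi^2)P_{ii})^{1/2}$.
\item The numbers $\det\Sigma$ and $1+\chi^2$, which determine the likelihood, are computed with relative error at most $\eps$.
\item For every $\theta$, the derivative $\mathcal L'$ is computed with error at most $\eps(1+\chi^2)\kappa_\theta$, where
\[
  \kappa_\theta=|\varphi'|+|\psi'|+|\varphi''|^{1/2}+|\psi''|^{1/2}.
\]
\end{enumerate}
The algorithm uses $2^{O(d\log d)}T$ operations and has depth $O(d\log T)+2^{O(d\log d)}$.
\end{theorem}

Neither the precision nor the cost depends on any norm, rank or condition number of the model.
The error bounds are invariant under a change of units in any coordinate.

\begin{proof}
\emph{Forming the matrices.}
Before rescaling, each matrix entry is a signed sum of $2^{O(d\log d)}$ monomials of degree $O(d)$ in the inputs of one time step.
A product of two floating-point numbers can be computed exactly as a sum of two such numbers~\cite{dekker}.
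The entry is thus an exact sum of $2^{O(d\log d)}$ floating-point numbers.
Doubly compensated summation evaluates a sorted sum of at most $2^{q-3}$ such numbers with relative error at most $2u$~\cite[Section~4.3]{higham}.
After multiplication by at most $2d_x$ rounded factors $\xi_{t,i}$, the relative error is still at most $\gamma=4Nu$.
This also gives the stated cost.

\emph{Outputs as inner products.}
Let $f$ be an entry of some $g_t$, or one of the inner products in \eqref{eq:smooth} and \eqref{eq:grad}.
Then $f$ is the entry $(\alpha_*,\beta_*)$ of a product $W_n\cdots W_0$, where $n\le T$ and
\[
  W_s=\sum_\sigma X_{s,\sigma}\otimes Y_{s,\sigma}.
\]
Here $X_{s,\sigma}=Y_{s,\sigma}=\Gamma_{s,\sigma}$, except that at one time step these may be differentiated, or multiplied on the left by $E_\alpha$ and $E_\beta$.
The algorithm evaluates $f$ by a bracketing of this product, so Lemma~\ref{lem:path} applies.
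Let $\Phi$ be the vector indexed by $(\sigma_0,\dots,\sigma_n)$ with components
\[
  (X_{n,\sigma_n}\cdots X_{0,\sigma_0})[\alpha_*],
\]
and define $\Psi$ likewise from $Y$ and $\beta_*$.
Then $f=\langle\Phi,\Psi\rangle$, and both vectors are multi-affine in the $\xi_{s,i}$ by~\eqref{eq:monomial}.

\emph{Prescribed indices.}
An index at a junction is now a pair of subsets.
A prescription $a$ at $k$ junctions is thus a pair $(a^1,a^2)$, and
\[
  f_a=\langle\Phi_{a^1},\Psi_{a^2}\rangle,
\]
where $\Phi_{a^1}$ retains in each component only the paths that agree with $a^1$, and similarly for $\Psi_{a^2}$.
Apply $d_x$ cuts to $\Phi$ at each prescribed junction $s$, keeping the terms that contain $\xi_{s,i}$ if $i\in a^1_s$ and the other terms if not.
By~\eqref{eq:monomial}, the result $\Phi^{\mathrm{cut}}$ retains exactly the paths that agree with $a^1$ up to membership of the element $0$.
Within one component $(\sigma_0,\dots,\sigma_n)$, however, the size of the subset at every junction is fixed.
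This follows from~\eqref{eq:count}, since $E_\alpha$ also changes sizes by a fixed amount.
Membership of $0$ is therefore determined by the other elements.
Each component of $\Phi_{a^1}$ is consequently either zero or the corresponding component of $\Phi^{\mathrm{cut}}$, and $\|\Phi_{a^1}\|\le\|\Phi^{\mathrm{cut}}\|$.
The same holds for $\Psi$.

If $\Phi$ or $\Psi$ vanishes identically, all $f_a$ vanish and $\hat f=f=0$.
Otherwise the Cauchy--Schwarz inequality, applied to the inner product and then to the expectation, gives with Lemma~\ref{lem:moment}
\[
  \E\Bigl(\frac{|f_a|}{\|\Phi\|\|\Psi\|}\Bigr)^{1/4}\le(4/\sqrt\eps)^{kd_x}.
\]
Inserting this in~\eqref{eq:path} yields
\[
  \E\Bigl(\frac{|\hat f-f|}{\|\Phi\|\|\Psi\|}\Bigr)^{1/4}\le e^\mu-1,
\]
where $\mu=3T\gamma^{1/4}N^3(4/\sqrt\eps)^{3d_x}$.
There are $O(T(N+d^2))$ outputs $f$.
Let $\tau$ be a small constant multiple of $\eps$.
For $c$ large enough, Markov's inequality and a union bound show that, with probability at least $1-\rho$, every output satisfies
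\begin{equation}
\label{eq:gramerr}
  |\hat f-f|\le\tau\|\Phi\|\|\Psi\| .
\end{equation}

\emph{Reading off the results.}
For $f=g_t[\alpha,\beta]$ we have $\|\Phi\|^2=g_t[\alpha,\alpha]$ and $\|\Psi\|^2=g_t[\beta,\beta]$, and similarly for $\bar g_t$.
Diagonal entries thus have relative error at most $\tau$.
Since $|f|\le\|\Phi\|\|\Psi\|$ and $u\le\tau$, dividing by the computed $\det\Sigma$ in~\eqref{eq:read} proves the first two claims.

For the third, note that $\theta$ enters $M_t$ linearly and in a single row or a single column.
Every $\Gamma_{t,\sigma}$ is therefore affine in $\theta$.
For $\alpha=\emptyset$ or $\{0\}$, write $\bar g_t[\alpha,\alpha]=\|\Psi\|^2=:\Omega$.
Then $\Omega'=2\langle\Psi',\Psi\rangle$ and $\Omega''=2\|\Psi'\|^2$.
By~\eqref{eq:gramerr}, $\Omega'$ is computed with error at most $\tau(2\Omega\Omega'')^{1/2}$, while $|\Omega'|\le(2\Omega\Omega'')^{1/2}$.
The error in $(\ln\Omega)'$ is thus $O(\tau)(\Omega''/\Omega)^{1/2}$.
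As $\ln\Omega$ is $\varphi$ or $\varphi+\psi$,
\[
  \Omega''/\Omega=(\ln\Omega)''+\bigl((\ln\Omega)'\bigr)^2\le\kappa_\theta^2 .
\]
Hence $\varphi'$ and $\psi'$ have errors $O(\tau)\kappa_\theta$, and \eqref{eq:score} proves the claim.
\end{proof}

\begin{remark}
Principal minors have relative error below one, so the rank of each covariance of the rescaled model is found exactly.
A square-root factor is also available.
Call $j$ a pivot if the principal minor of $P$ on $\alpha\cup\{j\}$ is nonzero, where $\alpha$ is the set of earlier pivots.
A lower-triangular factor of $P$ has zero columns outside the pivots and, for a pivot $j$ and $i\ge j$, the entries
\[
  S_{ij}=\frac{\det P_{\alpha\cup\{i\},\alpha\cup\{j\}}}
  {(\det P_{\alpha\alpha}\,\det P_{\alpha\cup\{j\},\alpha\cup\{j\}})^{1/2}} .
\]
By Theorem~\ref{thm:kalman}, the error in $S_{ij}$ is $O(\eps)$ times the conditional standard deviation of coordinate $i$ given the coordinates in $\alpha$.
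\end{remark}

\section{Normwise Stability at Cubic Cost}
\label{sec:cubic}

The algorithm above keeps the noise covariances exactly, at a cost exponential in $d$.
If additive perturbations are acceptable, the filter of Section~\ref{sec:background} can be used instead.
Define the \emph{regularized model} by adding $\eps^2I$ to $U_t$, $V_t$ and $P_0$, which appends $\eps I$ to their factors, and by adding to the first row of each $B_t$ an independent vector uniform on $[-\eps/\sqrt{d_x},\eps/\sqrt{d_x}]^{d_x}$.

\begin{theorem}[Cubic cost]
\label{thm:cubic}
Let $\|A_t\|\le R_A$, and let all other coefficients and all $\y_t$ have norm at most $R$, where $R\ge R_A\ge1$.
There is a universal constant $c$ such that the following holds for
\[
  q\ge c\,\Bigl(d_x\log R_A+\log\frac{dRT}{\eps\rho}\Bigr).
\]
Run the square-root prefix and suffix scans on the regularized model.
With probability at least $1-\rho$, they yield all its filtering and smoothing moments, its log-likelihood, and its gradient in $(A_t,B_t,U_t,V_t,m_0,P_0)$, each with absolute error at most $\eps$.
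The work is $O(Td^3)$ and the depth is $d^{O(1)}\log(2T)$.
\end{theorem}

Bounding the error level by level would multiply the number of bits by $\log T$.
Associativity avoids this loss.
We measure a tuple by the largest norm of its components.

\begin{lemma}[Accumulation]
\label{lem:accumulate}
Let every product of consecutive elements among $e_1,\dots,e_n\in\mathcal E$ have norm at most $K$.
On elements of norm at most $K+1$, let $\star$ be $\Lambda$-Lipschitz in each argument, with $\Lambda\ge1$, and let it be computed with error at most $\delta$ and with result in $\mathcal E$.
Let each $e_i$ be stored in $\mathcal E$ with error at most $\delta$.
If $2n\Lambda^2\delta\le1$, then every bracketing computes $e_1\star\dots\star e_n$ with error at most $2n\Lambda^2\delta$.
\end{lemma}

\begin{proof}
Start from the list of exact elements and perform the $2n-1$ operations one at a time.
Each replaces one member, or two adjacent members, with exact product $e$ by a computed value $\hat e$.
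We claim that after $j$ operations, the exact product of any run of consecutive members is within $j\Lambda^2\delta$ of its true value.

Runs that avoid $\hat e$ are unchanged.
Any other run changes from $(l\star e)\star r$ to $(l\star\hat e)\star r$, where $l$ or $r$ may be absent.
Now $l$, $r$, $e$, $l\star e$ and the replaced members are products of runs in the old list, so their norms are at most $K+j\Lambda^2\delta$.
Hence $\|\hat e-e\|\le\delta$ and $\|l\star\hat e-l\star e\|\le\Lambda\delta$, and both $\hat e$ and $l\star\hat e$ have norm at most $K+1$.
The product of the run thus changes by at most $\Lambda^2\delta$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
All coefficients below are those of the regularized model.

\emph{Observability.}
Fix $t\ge d_x$.
For $t-d_x<s\le t$, put $\Pi_s=A_s\cdots A_{t-d_x+1}$ and let $c_s^\top$ be the first row of $B_s$.
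Let $\mathcal O$ be the square matrix with rows $c_s^\top\Pi_s$.
We claim that, with probability at least $1-\rho/T$,
\begin{equation}
\label{eq:obs}
  \|\Pi_tx\|\le\frac{d_x^{5/2}\,T\,R_A^{d_x}}{\eps\rho}\,\|\mathcal Ox\|\quad\text{for all }x.
\end{equation}
Suppose first that the $A_s$ are invertible, so that $\mathcal O$ is almost surely invertible.
Column $s$ of $\mathcal O^{-1}$ is $z/(c_s^\top\Pi_sz)$, where $z\ne0$ is orthogonal to the other rows and hence independent of $c_s$.
A unit vector $v$ has a coordinate of size at least $d_x^{-1/2}$, so $c_s^\top v$ has density at most $d_x/(2\eps)$.
Except with probability $\rho/(Td_x)$, therefore,
\[
  |c_s^\top\Pi_sz|\ge\frac{\eps\rho}{Td_x^2}\|\Pi_sz\|\ge\frac{\eps\rho}{Td_x^2R_A^{d_x}}\|\Pi_tz\| .
\]
This bounds each column of $\Pi_t\mathcal O^{-1}$ and proves~\eqref{eq:obs}.
For general $A_s$, take invertible approximations of norm at most $R_A$.
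With probability at least $1-\rho/T$, \eqref{eq:obs} holds for infinitely many of them, and it passes to the limit.
From now on, assume \eqref{eq:obs} for all $t\ge d_x$.

\emph{Bounded elements.}
For a block $(r,t]$, write $\|z\|_C^2=z^\top C^{-1}z$ and
\[
  Q=\sum_{s=r+1}^t\|x_s-A_sx_{s-1}\|_{U_s}^2+\|B_sx_s-\y_s\|_{V_s}^2 .
\]
Prefixes are included by taking $r=-1$, with the term $\|x_0-m_0\|_{P_0}^2$ at $s=0$.
Minimizing $Q$ over the interior states gives
\[
  \|x_t-Fx_r-b\|_C^2+x_r^\top Jx_r-2\eta^\top x_r+c_0\ \ge0
\]
for some $c_0\ge0$.
Let $Q^\circ$ be $Q$ with the $\y_s$ and $m_0$ set to zero.
Its minimum is the same expression with $b$, $\eta$ and $c_0$ set to zero.
Evaluating $Q^\circ$ with all states but $x_r$ equal to zero, and $Q$ with all states equal to zero, gives
\begin{align*}
  F^\top C^{-1}F+J&\preceq(R/\eps)^2I,\\
  \|b\|_C^2+c_0&\le(T+1)(R/\eps)^2 .
\end{align*}
Nonnegativity also gives $\|\eta\|^2\le c_0\|J\|$.

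It remains to bound $C$.
Take a trajectory with $x_r=0$ and $Q^\circ\le1$.
Each $x_s-A_sx_{s-1}$ and each $B_sx_s$ has norm at most $2R$, where $A_0=B_0=0$.
If $t-r\le d_x$, then $\|x_t\|\le2Rd_xR_A^{d_x}$.
Otherwise put $x=x_{t-d_x}$.
On the last $d_x$ steps, $\|x_s-\Pi_sx\|\le2Rd_xR_A^{d_x}$, so every entry of $\mathcal Ox$ is at most $2R+4R^2d_xR_A^{d_x}$ in absolute value.
Then \eqref{eq:obs} bounds $\|\Pi_tx\|$, and hence $\|x_t\|$.
The endpoints of these trajectories fill the ellipsoid $\|x_t\|_C\le1$, so this bounds $\|C\|^{1/2}$.
All block elements therefore have norm at most
\[
  K=\bigl(dRT\,R_A^{d_x}/(\eps\rho)\bigr)^{c_1}
\]
for a universal $c_1\ge1$.

\emph{One combination.}
For $C,J\succeq0$,
\[
  (I+CJ)^{-1}=I-C^{1/2}(I+C^{1/2}JC^{1/2})^{-1}C^{1/2}J
\]
has norm at most $1+\|C\|\|J\|$.
By~\eqref{eq:combine} and convexity of $\mathcal E$, we may take $\Lambda=K^{O(1)}$ in Lemma~\ref{lem:accumulate}.
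Computed elements lie in $\mathcal E$, because $C$ and $J$ are stored through factors.

Householder QR returns an exact triangularization of a matrix within $d^{O(1)}u\|M\|$ of its input $M$~\cite[Theorem~19.4]{higham}.
It thus changes the Gramian by at most $K^{O(1)}u$.
As in~\cite{corenflos}, this is all that matters, even at deficient rank.
The output tuple depends on the factor in~\eqref{eq:xi} only through $(L_{11}L_{11}^\top)^{-1}$, $L_{21}L_{11}^{-1}$ and $L_{22}L_{22}^\top$.
In terms of $\Theta=LL^\top$, these are $\Theta_{11}^{-1}$, $\Theta_{21}\Theta_{11}^{-1}$ and the Schur complement of $\Theta_{11}$, and the exact $\Theta_{11}$ satisfies $\Theta_{11}\succeq I$.
The remaining steps are a fixed number of products, sums, triangularizations and solves with $L_{11}$.
Hence $\delta=K^{O(1)}u$.
The same bound holds for the one-step elements, for which the only matrix inverted is a factor of $B_tU_tB_t^\top+V_t\succeq\eps^2I$.
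By Lemma~\ref{lem:accumulate}, every prefix and suffix has error $K^{O(1)}u$.

\emph{Outputs.}
The prefixes contain the filtered moments.
The log-likelihood is a sum of $T$ innovation terms, whose covariances are at least $\eps^2I$.
The prefix at $t-1$ also gives the law $\mathcal N(\nu,\Theta)$ of $(\x_{t-1},\x_t)$ given $\y_{1:t-1}$.
Take $(\eta,J)$ from the suffix $(t,T]$, add $(B_t^\top V_t^{-1}\y_t,\,B_t^\top V_t^{-1}B_t)$, and pad with zeros to obtain $(\bar\eta,\bar J)$.
The smoothed pair has mean $(I+\Theta\bar J)^{-1}(\nu+\Theta\bar\eta)$ and covariance $(I+\Theta\bar J)^{-1}\Theta$.
By Fisher's identity, $\nabla\mathcal L=\E[\nabla\ln p(\x_{0:T},\y_{1:T})\mid\y_{1:T}]$, so each block of the gradient is a fixed matrix polynomial in these moments, the data, the coefficients, and $U_t^{-1}$, $V_t^{-1}$ or $P_0^{-1}$.
Every matrix and every inverse in these formulas has norm $K^{O(1)}$.
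All outputs therefore have error $K^{O(1)}u$, which is at most $\eps$ for $c$ large enough.
\end{proof}

\section{Failure of the Unmodified Scans}
\label{sec:examples}

The following examples can be checked by hand.
Let $T=2n\ge8$ be a power of two, and let $n+1\le q\le T-2$.
This includes single precision with $T=32$ and double precision with $T=64$.

\begin{proposition}[The parallel filter]
\label{prop:failure}
Let $A_t=A=\bigl[\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\bigr]$, $G_t=0$ and $B_t=H_t=S_0=I_2$.
Every model whose matrices are within $1/10$ of these has filtered covariances $P_{t|t}\succeq I/3$.
Yet the scan of Section~\ref{sec:background}, in either form, returns a singular $P_{T|T}$, even if its last combination is exact.
\end{proposition}

\begin{proof}
The smallest singular value of $A$ is $2$.
In any of the nearby models, $\|P_0^{-1}\|\le3$ and
\[
  \|P_{t|t}^{-1}\|\le\|P_{t-1|t-1}^{-1}\|/1.9^2+(1.1/0.9)^2,
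\]
so $\|P_{t|t}^{-1}\|\le3$ by induction.

Every dyadic block has $C=0$, so $X=I$ and its matrix $F$ is obtained by repeatedly squaring $A$.
The powers
\[
  A^k=2^{k-1}\begin{bmatrix}2^k+1&2^k-1\\2^k-1&2^k+1\end{bmatrix}
\]
are computed exactly up to $k=n$.
In the next squaring, $(2^n\pm1)^2$ rounds to $2^{2n}\pm2^{n+1}$ and $2^{2n}-1$ rounds to $2^{2n}$.
All four entries of the computed $\hat F$ for the block $(0,T]$ thus equal $2^{4n-1}$.
By~\eqref{eq:combine}, the final covariance is $\hat FXP_0\hat F^\top$, which has rank at most one.
\end{proof}

The rescaling in Theorem~\ref{thm:scan} cannot be omitted either.
Take $W_t=\bigl[\begin{smallmatrix}2&-1\\0&1\end{smallmatrix}\bigr]$ and $z_0=(1,1)^\top$.
Blocks of length at most $n$ are exact, so $\hat z_t=(1,1)^\top$ for all $t<T$.
In the block $(0,T]$, the entry $1-2^T$ rounds to $-2^T$, which gives $\hat z_T=(0,1)^\top$.
No small perturbation of $W_T$ maps $\hat z_{T-1}$ to $\hat z_T$.

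\section{Conclusion}
\label{sec:conclusion}

The usual parallel scans can fail with a number of bits proportional to the horizon.
A small random perturbation reduces the sufficient number to a logarithm of the horizon, while keeping linear work and logarithmic depth.
Theorem~\ref{thm:scan} proves this componentwise for arbitrary matrix recurrences.
Through the Gramian minors, Theorem~\ref{thm:kalman} extends it to the filter, smoother, likelihood and gradient of any model that has a likelihood, without changing its noise covariances.
Theorem~\ref{thm:cubic} gives a normwise version for the existing square-root filter.

The guarantees have limits.
They are probabilistic, they require a multiple of the target precision, and the nearby model varies in time even when the given one does not.
We have not optimized the constants or run numerical experiments.
It remains open whether the guarantee of Theorem~\ref{thm:kalman} can be reached at a cost polynomial in the dimension.

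\begin{thebibliography}{99}

\bibitem{corenflos}
A.~Corenflos, ``Robust automatic differentiation of square-root Kalman filters via Gramian differentials,'' arXiv:2603.13559, 2026.

\bibitem{sarkka}
S.~S\"arkk\"a and \'A.~F. Garc\'ia-Fern\'andez, ``Temporal parallelization of Bayesian smoothers,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{yaghoobi}
F.~Yaghoobi, A.~Corenflos, S.~Hassan, and S.~S\"arkk\"a, ``Parallel square-root statistical linear regression for inference in nonlinear state space models,'' \emph{SIAM J. Sci. Comput.}, 2025, arXiv:2207.00426.

\bibitem{higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. SIAM, 2002.

\bibitem{demmel}
J.~W. Demmel, ``Trading off parallelism and numerical stability,'' in \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer, 1993.

\bibitem{mathias}
R.~Mathias, ``The instability of parallel prefix matrix multiplication,'' \emph{SIAM J. Sci. Comput.}, vol.~16, 1995.

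\bibitem{higham95}
N.~J. Higham, ``Stability of parallel triangular system solvers,'' \emph{SIAM J. Sci. Comput.}, vol.~16, 1995.

\bibitem{verhaegen}
M.~Verhaegen and P.~Van Dooren, ``Numerical aspects of different Kalman filter implementations,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.

\bibitem{kramer}
N.~Kr\"amer and F.~Tronarp, ``Numerically robust Gaussian state estimation with singular observation noise,'' arXiv:2503.10279, 2025.

\bibitem{wright}
S.~J. Wright, ``Stable parallel algorithms for two-point boundary value problems,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~13, 1992.

\bibitem{gargir}
S.~Gargir and S.~Toledo, ``Parallel-in-time Kalman smoothing using orthogonal transformations,'' in \emph{Proc. IEEE IPDPS}, 2025.

\bibitem{sankar}
A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, 2006.

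\bibitem{banks}
J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava, ``Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time,'' \emph{Found. Comput. Math.}, vol.~23, 2023.

\bibitem{cheung}
D.~Cheung and F.~Cucker, ``Smoothed analysis of componentwise condition numbers for sparse matrices,'' \emph{IMA J. Numer. Anal.}, vol.~35, 2015.

\bibitem{aizenman}
M.~Aizenman and S.~Molchanov, ``Localization at large disorder and at extreme energies: An elementary derivation,'' \emph{Commun. Math. Phys.}, vol.~157, 1993.

\bibitem{ng}
B.~S. Ng and W.~H. Reid, ``An initial value method for eigenvalue problems using compound matrices,'' \emph{J. Comput. Phys.}, vol.~30, 1979.

\bibitem{dekker}
T.~J. Dekker, ``A floating-point technique for extending the available precision,'' \emph{Numer. Math.}, vol.~18, 1971.

\end{thebibliography}

\end{document}
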